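# A short convergence proof for the modified hybrid decomposition of the augmented Lagrangian method for three-block separable convex programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified hybrid decomposition of the augmented Lagrangian method (MHD-ALM) of Sun and Wang solves three-block separable convex programs with a constant step size $\alpha\in(0,2-\sqrt2)$. Its convergence was obtained from a general prediction-correction framework by verifying three matrix conditions. We give a short, self-contained proof built on one inequality that does not involve $\alpha$: the residual of the prediction step is cocoercive with constant $1-1/\sqrt2$. We assume that a saddle point exists, that the subproblems are solvable, and that the last two constraint matrices have full column rank. We prove convergence of the multiplier, of the last two blocks and of the image of the first block under its constraint matrix. The whole iterate converges when the first subproblem is uniquely solvable. We also prove the ergodic, nonergodic and refined ergodic $\mathcal O(1/t)$ rates, and the optimality of the bound $2-\sqrt2$.

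**Keywords:** Augmented Lagrangian method; Three-block separable convex programming; Step size; Cocoercivity; Global convergence

## 1 Introduction

Applications such as the recovery of low-rank and sparse matrices from noisy data [1] lead to the three-block separable convex program

$$\min\Big\{\sum_{i=1}^3\theta_i(x_i)\ \Big|\ \sum_{i=1}^3A_ix_i=b,\ x_i\in\mathcal X_i,\ i=1,2,3\Big\}.\tag{1}$$

Here each $\theta_i:\mathcal R^{n_i}\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, each $\mathcal X_i\subseteq\mathcal R^{n_i}$ is nonempty, closed and convex, $A_i\in\mathcal R^{l\times n_i}$, and $b\in\mathcal R^l$. Write $x=(x_1,x_2,x_3)$, $\theta(x)=\sum_i\theta_i(x_i)$ and $\mathcal Ax=\sum_iA_ix_i$. The Lagrangian of (1) and its augmented version with penalty $\beta>0$ are

$$\mathcal L(x,\lambda)=\theta(x)-\langle\lambda,\mathcal Ax-b\rangle,\qquad \mathcal L_\beta(x,\lambda)=\mathcal L(x,\lambda)+\frac\beta2\|\mathcal Ax-b\|^2.$$

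The augmented Lagrangian method [2] minimizes $\mathcal L_\beta$ over all blocks jointly. Minimizing block by block is cheaper, but both the Gauss–Seidel version [3] and the Jacobian version [4] can diverge.

One remedy is to treat the output as a prediction and then correct it. He [5] did so for a parallel splitting. For problem (1), constant correction steps were justified up to $0.2679$ by He *et al.* [4], up to $0.3670$ by Wang *et al.* [6], and up to $0.3820$ by Han *et al.* [7], each for a different scheme. Sun and Wang [8] then proposed MHD-ALM, which allows every step size below $2-\sqrt2\approx0.5858$, and showed that this bound is optimal.

The proof in [8] has three stages. First, the method is rewritten as a mixed variational inequality with a prediction matrix $Q$ and a correction matrix $M$. Next, the matrices $Q+Q^\top$, $H=QM^{-1}$ and $Q+Q^\top-\alpha M^\top HM$ are shown to be positive definite, the last through a Kronecker factorization and its $\alpha$-dependent eigenvalues. Finally, three convergence theorems of He and Yuan [9] are invoked; see [10] for a later account of their framework. There are also general operator treatments of such asymmetric schemes, by Latafat and Patrinos [11] and by Xue [12]. They too start by matching the method to an abstract scheme with auxiliary linear operators.

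In this paper we work directly with the difference between the input and the output of the prediction step. This residual is exactly the error in the optimality conditions of (1) at an auxiliary point. Monotonicity of subgradients and the arithmetic–geometric mean inequality then show that it is cocoercive. This one fact gives the contraction towards solutions, the optimality of the limit, and the monotone decrease of the residual. The variational inequality, the matrices $Q$ and $M$, the conditions on them and the imported theorems are no longer needed.

The tools we use are known, and our contribution is the shorter route to the results of [8]. The auxiliary multiplier and the norm are those of [8], following He and Yuan [13]. To our knowledge, the quadratic estimate with constant $1-1/\sqrt2$ goes back to He [5]. Consecutive predictions are compared by monotonicity in [14], and an abstract two-point version appears in [12, Lemma 2.2]. The passage from cocoercivity to convergence and to a residual rate is the classical Krasnosel'skii–Mann argument [15, 16], which we write out in full.

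Section 2 fixes the notation. Section 3 recalls the algorithm and contains the proofs, and Section 4 concludes.

## 2 Preliminaries

We write

$$w=(x_1,x_2,x_3,\lambda)\in\mathcal W=\mathcal X_1\times\mathcal V,\qquad v=(x_2,x_3,\lambda)\in\mathcal V=\mathcal X_2\times\mathcal X_3\times\mathcal R^l.$$

Superscripts and accents on $w$ carry over to $x$ and $v$. We set

$$\langle v,v'\rangle_H=\beta\langle A_2x_2,A_2x_2'\rangle+\beta\langle A_3x_3,A_3x_3'\rangle+\frac1\beta\langle\lambda,\lambda'\rangle,\qquad\|v\|_H^2=\langle v,v\rangle_H.$$

This is an inner product when $A_2$ and $A_3$ have full column rank.

For a proper convex function $f$, the relation $p\in\partial f(z)$ means that $f(y)\ge f(z)+\langle p,y-z\rangle$ for all $y$. We use two immediate consequences of this definition.

* **Monotonicity.** If $p\in\partial f(z)$ and $p'\in\partial f(z')$, then $\langle p-p',z-z'\rangle\ge0$. This follows by adding the two defining inequalities.
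* **Optimality.** If $g$ is convex and differentiable, then $z$ minimizes $f+g$ if and only if $-\nabla g(z)\in\partial f(z)$. For necessity, compare $z$ with $z+s(y-z)$ and let $s\downarrow0$. For sufficiency, add the gradient inequality for $g$.

Let $f_i$ equal $\theta_i$ on $\mathcal X_i$ and $+\infty$ elsewhere. The set $\mathcal W^*$ of saddle points of $\mathcal L$ on $\mathcal W$ consists of the points $w^*$ with

$$A_i^\top\lambda^*\in\partial f_i(x_i^*)\quad(i=1,2,3),\qquad\mathcal Ax^*=b.\tag{2}$$

## 3 Algorithm and its convergence

**Algorithm: MHD-ALM [8].** Fix $\alpha\in(0,2-\sqrt2)$, $\beta>0$ and $v^0\in\mathcal V$. A *prediction* from $v\in\mathcal V$ is a point $\tilde w$ with

$$\begin{cases}\tilde x_1\in\operatorname{argmin}\{\mathcal L_\beta(y,x_2,x_3,\lambda)\mid y\in\mathcal X_1\},\\ \tilde x_2\in\operatorname{argmin}\{\mathcal L_\beta(\tilde x_1,y,x_3,\lambda)\mid y\in\mathcal X_2\},\\ \tilde x_3\in\operatorname{argmin}\{\mathcal L_\beta(\tilde x_1,x_2,y,\lambda)\mid y\in\mathcal X_3\},\\ \tilde\lambda=\lambda-\beta(\mathcal A\tilde x-b),\end{cases}\tag{3}$$

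where terms independent of $y$ are dropped. For $k=0,1,\dots$, compute a prediction $\tilde w^k$ from $v^k$ and set

$$x_1^{k+1}=\tilde x_1^k,\qquad v^{k+1}=v^k-\alpha(v^k-\tilde v^k).\tag{4}$$

We omit the stopping test and study the infinite sequence. Since $\alpha<1$, every $v^k$ lies in $\mathcal V$. The following assumption is in force throughout.

**Assumption 3.1** The matrices $A_2$ and $A_3$ have full column rank, $\mathcal W^*\neq\emptyset$, and a prediction exists from every $v\in\mathcal V$.

This is the setting of [8]. The last condition, implicit there, says that the algorithm can be started anywhere in $\mathcal V$.

Replacing $(A_i,b,\lambda)$ by $(\sqrt\beta A_i,\sqrt\beta\,b,\lambda/\sqrt\beta)$ preserves $\mathcal L$, the $H$-inner product and the primal iterates, and turns the penalty into $1$. We may therefore take $\beta=1$ up to the end of the proof of Theorem 3.3.

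To a prediction from $v$ we attach its residual $d$ and an auxiliary point $\hat w$:

$$d=(d_2,d_3,d_\lambda)=v-\tilde v,\qquad \hat w=(\tilde x,\hat\lambda),\qquad \hat\lambda=\lambda-\beta(A_1\tilde x_1+A_2x_2+A_3x_3-b).$$

By the optimality rule, (3) is equivalent to

$$A_1^\top\hat\lambda\in\partial f_1(\tilde x_1),\qquad A_i^\top(\hat\lambda+A_id_i)\in\partial f_i(\tilde x_i)\quad(i=2,3),\qquad\mathcal A\tilde x-b=d_\lambda.\tag{5}$$

The definitions also give

$$v-\hat v=d+(0,\,0,\,A_2d_2+A_3d_3).\tag{6}$$

Put $\gamma=1-1/\sqrt2$. The arithmetic–geometric mean inequality gives $|\langle A_id_i,d_\lambda\rangle|\le\frac1{\sqrt2}\big(\|A_id_i\|^2+\frac12\|d_\lambda\|^2\big)$ for $i=2,3$. Hence (6) implies

$$\langle v-\hat v,d\rangle_H=\|d\|_H^2+\langle A_2d_2+A_3d_3,d_\lambda\rangle\ge\gamma\|d\|_H^2.\tag{7}$$

**Lemma 3.1** *If $d$ and $d'$ are the residuals of predictions from $v$ and $v'$, then*

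$$\langle v-v',d-d'\rangle_H\ge\gamma\|d-d'\|_H^2.\tag{8}$$

*In particular, $d$ is a single-valued continuous function of $v\in\mathcal V$. It vanishes at $v$ if and only if $(x_1,v)\in\mathcal W^*$ for some $x_1$, and one may then take $x_1=\tilde x_1$.*

*Proof* Let $\Delta$ denote the difference of corresponding quantities for the two predictions. Apply monotonicity to the three inclusions in (5), add the results, and use $\mathcal A\Delta\tilde x=\Delta d_\lambda$:

$$0\le\langle\Delta\hat\lambda,\Delta d_\lambda\rangle+\sum_{i=2}^3\langle A_i\Delta\tilde x_i,A_i\Delta d_i\rangle=\langle\Delta\hat v,\Delta d\rangle_H.$$

Inequality (7) used only the linear relation (6), so it also holds for differences: $\langle\Delta v-\Delta\hat v,\Delta d\rangle_H\ge\gamma\|\Delta d\|_H^2$. The sum of these two inequalities is (8).

By Cauchy–Schwarz, $\gamma\|\Delta d\|_H\le\|\Delta v\|_H$, so $d$ is single-valued and continuous. Finally, when $d=0$ we have $\hat v=\tilde v=v$, and (5) is exactly the saddle point condition (2). This gives both directions of the last claim. □

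**Theorem 3.1** (Global convergence) *There is $w^\infty\in\mathcal W^*$ such that $v^k\to v^\infty$ and $A_1x_1^k\to A_1x_1^\infty$. If the first subproblem in (3) is uniquely solvable at $v^\infty$, as it is when $A_1$ has full column rank, then $w^k\to w^\infty$.*

*Proof* Put $c_0=\alpha(2\gamma-\alpha)=\alpha(2-\sqrt2-\alpha)>0$. Expanding the square and using (8), we get

$$\|(v-\alpha d)-(v'-\alpha d')\|_H^2\le\|v-v'\|_H^2-c_0\|d-d'\|_H^2.\tag{9}$$

For $w^*\in\mathcal W^*$ the residual at $v^*$ is zero, and so

$$\|v^{k+1}-v^*\|_H^2\le\|v^k-v^*\|_H^2-c_0\|d^k\|_H^2.\tag{10}$$

Thus $\{v^k\}$ is bounded and $d^k\to0$. Let $v^\infty\in\mathcal V$ be a cluster point. By continuity its residual is zero, so a prediction from $v^\infty$ is a saddle point $w^\infty=(x_1^\infty,v^\infty)$. By (10), $\|v^k-v^\infty\|_H$ is nonincreasing, and hence $v^k\to v^\infty$. Then $\tilde v^k$ and $\hat v^k$ also tend to $v^\infty$, and $\mathcal A\tilde x^k-b=d_\lambda^k\to0$ gives $A_1x_1^k\to A_1x_1^\infty$.

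If $A_1$ has full column rank, we are done. In general, let $\varphi$ be the objective of the first subproblem at $v^\infty$. It is the sum of $f_1(x_1)$ and a continuous convex function of $A_1x_1$. By (5),

$$f_1(\tilde x_1^k)\le f_1(x_1^\infty)+\langle\hat\lambda^k,A_1\tilde x_1^k-A_1x_1^\infty\rangle,$$

and the last term tends to zero. Therefore $\varphi(x_1^k)\to\varphi(x_1^\infty)=\min\varphi$. Suppose the minimizer is unique. By lower semicontinuity, $\varphi-\min\varphi$ has a positive lower bound on each sphere around $x_1^\infty$, and by convexity the same bound holds outside that sphere. Hence $x_1^k\to x_1^\infty$. □

*Remark 3.1* In [8] the first argmin in (3) is written as a single point. With that reading, Theorem 3.1 gives the full assertion $w^k\to w^\infty$ of [8, Theorem 3.1]. If there are several minimizers and the choice among them is arbitrary, $\{x_1^k\}$ need not converge. For example, $\theta_1=0$, $A_1=0$ and $\mathcal X_1=\mathcal R$ allow $\tilde x_1^k=(-1)^k$. None of the rates below requires uniqueness.

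For $t\ge1$, let $\bar w^t=\frac1t\sum_{k=0}^{t-1}\hat w^k$.

**Theorem 3.2** (Ergodic convergence rate) *For all $t\ge1$ and $w\in\mathcal W$,*

$$\mathcal L(\bar x^t,\lambda)-\mathcal L(x,\bar\lambda^t)\le\frac1{2\alpha t}\|v-v^0\|_H^2.\tag{11}$$

*Proof* We may assume $\theta(x)<\infty$. Using in turn the subgradient inequalities given by (5), inequality (7) with $\gamma\ge\alpha/2$, and (4), we obtain

$$\begin{aligned}\mathcal L(\tilde x^k,\lambda)-\mathcal L(x,\hat\lambda^k)&\le\langle\hat\lambda^k-\lambda,d_\lambda^k\rangle+\sum_{i=2}^3\langle A_i(\tilde x_i^k-x_i),A_id_i^k\rangle=\langle\hat v^k-v,d^k\rangle_H\\ &\le\langle v^k-v,d^k\rangle_H-\frac\alpha2\|d^k\|_H^2\\ &=\frac1{2\alpha}\big(\|v^k-v\|_H^2-\|v^{k+1}-v\|_H^2\big).\end{aligned}$$

The left side is convex in $\hat w^k=(\tilde x^k,\hat\lambda^k)$, so averaging over $k=0,\dots,t-1$ gives (11). □

**Theorem 3.3** (Nonergodic convergence rate) *For all $t\ge0$ and $w^*\in\mathcal W^*$,*

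$$\|v^t-\tilde v^t\|_H^2\le\frac{\|v^0-v^*\|_H^2}{\alpha(2-\sqrt2-\alpha)(t+1)}.$$

*Proof* Inequality (9) for the pair $v^k,v^{k+1}$ gives $\|d^{k+1}\|_H\le\|d^k\|_H$. Summing (10) then yields

$$c_0(t+1)\|d^t\|_H^2\le c_0\sum_{k=0}^t\|d^k\|_H^2\le\|v^0-v^*\|_H^2.\qquad\square$$

From now on $\beta>0$ is arbitrary again. The next result follows from (11) by a standard choice of the multiplier; compare [17, Theorem 3.60].

**Theorem 3.4** (Refined ergodic convergence rate) *Let $w^*\in\mathcal W^*$, $\rho=2\|\lambda^*\|+1$ and $c=\max_{\|\lambda\|\le\rho}\|(x_2^*,x_3^*,\lambda)-v^0\|_H^2$. Then, for all $t\ge1$,*

$$|\theta(\bar x^t)-\theta(x^*)|+\|\mathcal A\bar x^t-b\|\le\frac c{2\alpha t}.$$

*Proof* Put $e=\theta(\bar x^t)-\theta(x^*)$ and $r=\|\mathcal A\bar x^t-b\|$. Taking $x=x^*$ in (11) and maximizing over $\|\lambda\|\le\rho$ gives $e+\rho r\le c/(2\alpha t)$. The saddle point inequality $\mathcal L(\bar x^t,\lambda^*)\ge\mathcal L(x^*,\lambda^*)$ gives $e\ge-\|\lambda^*\|r$. Hence $|e|\le e+2\|\lambda^*\|r$, that is, $|e|+r\le e+\rho r$. □

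*Remark 3.2* Theorems 3.2–3.4 correspond to the theorems with the same numbers in [8].

* With $F(w)=(-\mathcal A^\top\lambda,\mathcal Ax-b)$, the left side of (11) equals $\theta(\bar x^t)-\theta(x)+(\bar w^t-w)^\top F(w)$, the form used there. The average printed in [8, Theorem 3.2] divides $t+1$ terms by $t$. We use the correctly normalized average of [8, Theorem 3.4].
* The vector $M(v^t-\hat v^t)$ in [8, Theorem 3.3] equals $v^t-\tilde v^t$.
* The proof of [8, Theorem 3.4] uses $\theta(\bar x^t)\ge\theta(x^*)$, which can fail because $\bar x^t$ need not be feasible. The proof above avoids this step.

It remains to show that the bound on $\alpha$ is optimal. We use the equation $x_2+x_3=0$ from [4, 8], with a starting point that handles all $\alpha\ge2-\sqrt2$ at once.

*Example 3.1* Take $\theta_i=0$, $A_i=1$, $b=0$, $\mathcal X_1=\{0\}$ and $\mathcal X_2=\mathcal X_3=\mathcal R$. Assumption 3.1 holds, and (3) gives $\tilde x_2=\lambda/\beta-x_3$ and $\tilde x_3=\lambda/\beta-x_2$. The residual is therefore the linear function

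$$d=\big(x_2+x_3-\lambda/\beta,\ \ x_2+x_3-\lambda/\beta,\ \ 2\lambda-\beta(x_2+x_3)\big).$$

For $v^0=(1,1,-\sqrt2\beta)$ we get $d^0=(2+\sqrt2)v^0$. For any $\alpha>0$, the iteration (4) then gives

$$v^k=\big(1-(2+\sqrt2)\alpha\big)^kv^0.$$

If $\alpha\ge2-\sqrt2$, the number in parentheses is at most $-1$, and $\{v^k\}$ diverges.

*Remark 3.3* Suppose that $m$ blocks, instead of two, are updated in parallel after $x_1$, and that the analogue of Assumption 3.1 holds. Only the constant in (7) changes. From $|\langle A_id_i,d_\lambda\rangle|\le\frac{\sqrt m}2\big(\|A_id_i\|^2+\frac1m\|d_\lambda\|^2\big)$ we get $\gamma=1-\sqrt m/2$, and the proofs apply for $0<\alpha<2-\sqrt m$. The cases $m=1$ and $m=3$ give the ranges $(0,1)$ and $(0,2-\sqrt3)$ stated without proof in [8]. We make no claim about the optimality of these two ranges.

## 4 Conclusion

Under Assumption 3.1, MHD-ALM is the iteration $v\mapsto v-\alpha d(v)$ for a residual $d$ that is cocoercive with constant $1-1/\sqrt2$. The step size bound $2-\sqrt2$ is twice this constant. Convergence and the nonergodic rate follow from comparing two predictions with each other, and the ergodic rates follow from comparing one prediction with an arbitrary point. Since the algorithm is unchanged, we refer to [8] for numerical results.
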